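# Near Instance-Optimal Continual Learning: Dual Widths Determine the Memory of High-Dimensional Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained continual learning, a model must minimize the loss on the current task while keeping the loss on each of $T$ past tasks below a tolerance. We characterize, up to logarithmic factors, the memory this requires on each individual task sequence. The setting is norm-bounded linear prediction with a nondegenerate convex Lipschitz loss, a fixed strict-feasibility margin, and dimension $d\ge T\cdot\mathrm{poly}(\log d,1/\eta)$, where $\eta$ is the accuracy. The governing quantity is the *dual width*: the Kolmogorov width of the constraint gradients that some future task can activate. We prove that it lower bounds the error of every learner working at a slightly larger norm bound, even one that knows the sequence in advance up to a rotation. We then give a single one-pass learner that nearly attains it. If any learner reaches error $\eta$ with $S$ bits, ours reaches error $\tilde O(\eta)$ with $\tilde O(S+d)$ bits. This holds at a slightly smaller norm bound, and at the same norm bound for all but 1% of its admissible values. We also derive tight worst-case rates in this regime: $\tilde\Theta(Td/\eta^2)$ bits for the absolute loss and $\tilde\Theta(Td/\eta)$ for the logistic loss. We make no claim of computational efficiency.

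## 1 Remembering Past Tasks is an Approximation Problem

A continual learner sees its tasks one at a time and carries a limited memory between them. It should learn each new task (plasticity) without losing the earlier ones (stability). Elenter et al. (2023) treat stability as a set of constraints. They show that the associated dual variables approximate the sensitivity of the optimal value, and they use these variables to divide and fill a replay buffer.

Their analysis leaves open how much memory a given sequence needs and what that memory should contain. Worst-case lower bounds (Chen et al., 2022; Xu, 2026) do not settle this. They grow linearly with the number of tasks, whereas the purpose of adaptive allocation is to do better on sequences that permit it.

We answer both questions for high-dimensional linear predictors with convex losses, which includes linear heads on frozen features. We associate a width to each task sequence and prove that it limits every learner on that sequence (**Contribution 1**). We construct one learner, based on sample-level dual variables, that attains this width up to logarithmic factors (**Contribution 2**). These bounds yield near instance optimality, as well as tight worst-case rates (**Contribution 3**).

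Task $k$ consists of a distribution $\mathfrak D_k$ on pairs $(x,y)$, with $x\in\mathbb R^d$ and $\|x\|\le1$, and a tolerance $\epsilon_k\in[0,2]$. Write
$$L_k(\theta)=\mathbb E_{\mathfrak D_k}[\ell(\langle\theta,x\rangle,y)],\qquad F_t(\theta)=\max_{k\le t}\,\big(L_k(\theta)-\epsilon_k\big).$$
Let $B(R)$ be the Euclidean ball of radius $R$. When task $t+1$ arrives, the learner faces
$$P_{t+1}=\min_{\theta\in B(R)}L_{t+1}(\theta)\quad\text{s.t.}\quad F_t(\theta)\le0.\tag{$P_{t+1}$}$$

A *learner with $S$ bits* keeps a state in $\{0,1\}^S$ between tasks. Any retained weights, samples or statistics count toward $S$. During a task it has unlimited computation and samples. It outputs a model, receives the tolerance of the task, and writes its next state.

A learner designed for one sequence could have that sequence built in. To obtain a meaningful comparison, we hide the coordinate system and nothing else about the past tasks. For an orthogonal matrix $U$, let $U\mathfrak D$ be the law of $(Ux,y)$.

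**Definition 1.** A learner has *error $\eta$ at radius $R$* on $(\mathfrak D_k,\epsilon_k)_{k\le T}$ if the following holds for every $t\le T$ and every distribution $\mathfrak D$ used as task $t+1$. Draw a uniformly random orthogonal $U$ and run the learner on $U\mathfrak D_1,\dots,U\mathfrak D_t,U\mathfrak D$. With probability at least $1/2$, its last output is $U\hat\theta$ with
$$\|\hat\theta\|\le R,\qquad F_t(\hat\theta)\le\eta,\qquad L_{t+1}(\hat\theta)\le P_{t+1}+\eta .$$

The quantifier over $\mathfrak D$ expresses that the next task is unknown when the memory is written. That task is not adapted to the learner's state or random choices.

Three questions follow. (i) Which property of a sequence determines the least error attainable with $S$ bits? (ii) What should be stored? (iii) When can stored information be released?

Section 2 defines the dual width. Section 3 presents the lower bound, the algorithm and the optimality theorem. Section 4 evaluates the width on worst-case and structured sequences. Related work and all proofs are in the Appendix. Throughout, $\log$ is in base two and $H=\lfloor\log T\rfloor+1$. A tilde over $O$ or $\Theta$ hides powers of $\log(T/\eta)$.

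## 2 Memory in the Dual Domain

The following two assumptions are in force throughout. Norm bounds are normalized so that $R\in[1/2,1]$.

**Assumption 1.** Labels lie in a fixed finite set. Each $\ell(\cdot,y)$ is nonnegative, convex and 1-Lipschitz, with $\ell(0,y)\le1$. For some label $y_0$ and some $\kappa\in(0,1]$,
$$\ell(z,y_0)-\ell(z',y_0)\ge\kappa(z'-z)\qquad\text{for all }-1\le z\le z'\le1 .$$

The last condition says that a task can reward progress in a given direction. The hinge and absolute losses satisfy it with $y_0=1$ and $\kappa=1$. The logistic loss satisfies it with $\kappa=1/(1+e)$.

**Assumption 2.** There are $\sigma\in(0,1]$ and $\theta^\circ\in B(1/2)$ with $F_T(\theta^\circ)\le-\sigma$.

This is Slater's condition. The learner of Section 3.2 knows neither $\theta^\circ$ nor $\sigma$.

**Definition 2.** The *active gradients* at time $t$ and radius $r\in[0,1]$ form the set
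$$\mathcal G_t(r)=\big\{v\in\partial L_k(\theta):\ k\le t,\ \theta\in B(r),\ F_t(\theta)\le0,\ L_k(\theta)=\epsilon_k\big\}.$$
The *dual width* of the sequence is
$$w_m(r)=\max_{t\le T}\ \min_{\dim V\le m}\ \sup_{v\in\mathcal G_t(r)}\operatorname{dist}(v,V),$$
where $V$ ranges over linear subspaces and an empty supremum is zero.

To see the role of duality, let $\theta^\star$ solve $(P_{t+1})$ with multipliers $\boldsymbol\lambda\ne0$. Past tasks enter the stationarity condition through a single vector $\sum_k\lambda_kv_k$, with $v_k\in\partial L_k(\theta^\star)$. By complementary slackness, this vector divided by $\|\boldsymbol\lambda\|_1$ lies in the convex hull of $\mathcal G_t(R)$. Conversely, each $v\in\mathcal G_t(R)$ arises in this way when the next task is the single example $(v,y_0)$.

The multipliers of the current problem therefore identify one point of this convex hull. The dual width measures how well $m$ directions cover the whole of it.

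## 3 Near Instance-Optimal Continual Learning

### 3.1 The Dual Width Limits Every Learner

> **Theorem 1.** Let Assumptions 1 and 2 hold, with $d\ge20$, $0\le m\le d/4$ and $\beta\in(0,1/2]$. If a learner with fewer than $(m+1)d/16$ bits has error $\eta$ at radius $R$ on the sequence, then
> $$w_m(R-\beta)\le\frac{64}{\beta}\left(\frac{3\eta}{\kappa}+\frac6\sigma\sqrt{\frac Td}\right).$$

When $d$ is large compared with $T$, each direction needed to cover the active gradients costs a constant number of bits per parameter. The bound applies to replay, regularization, distillation and any other encoding. It remains valid if the learner sees each distribution exactly and has free access to a persistent random string.

The gap $\beta$ cannot be dropped from this statement. Consider the constraints $\langle e_k,\theta\rangle\le1-\gamma$ for orthonormal $e_k$ and small $\gamma>0$. They have $w_m(1)\ge1/\sqrt2$ for $m\le T/2$, yet ignoring them on $B(1)$ causes a violation of at most $\gamma$.

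### 3.2 Adaptive Subspace Allocation

There are two obstacles to attaining the width. First, $\mathcal G_t$ can lose elements, because new constraints make old ones redundant. The learner must release the directions they occupied. Second, discarded data cannot be recovered, so repeated compression can accumulate error.

We handle both by keeping two kinds of memory. Short sketches record the shape of the feasible set at high precision. A few subspaces of $\mathbb R^d$ record its orientation at the precision that the budget allows.

**Cuts.** Fix $\delta\in(0,1/2]$, and put $\xi=\delta^2$ and $R_0=R-\delta$. Draw $N=O(\xi^{-2}\log 2T)$ examples $(x_{k,i},y_{k,i})$ from task $k$, and round $\epsilon_k$ to $\hat\epsilon_k$ within $\xi/2$. Let $\hat L_k$ and $\hat F_t$ be the resulting empirical versions of $L_k$ and $F_t$.

Let $\ell^*(\cdot,y)$ be the convex conjugate of $\ell(\cdot,y)$. A *cut* of task $k$ is a pair $c=(k,\alpha)$, where $\alpha\in[-1,1]^N$ is a vector of sample-level dual variables with every $\ell^*(\alpha_i,y_{k,i})$ finite. Define
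$$v_c=\frac1N\sum_i\alpha_ix_{k,i},\qquad b_c=\hat\epsilon_k+\frac1N\sum_i\ell^*(\alpha_i,y_{k,i}).$$
Then $\|v_c\|\le1$. By Fenchel duality,
$$\hat F_t(\theta)=\max_{c=(k,\alpha),\ k\le t}\ \big(\langle v_c,\theta\rangle-b_c\big),\tag{1}$$
and the maximum is attained. Cuts are handled implicitly and are never listed in memory.

**Sketches.** For each example the learner stores its label and rounded sketches $\Pi_0x,\dots,\Pi_Hx$. The $\Pi_j$ are independent random sign matrices, specified in Appendix A.4.

The first sketch approximately preserves inner products between examples. Let $\bar F_t$ and $\bar v_c$ be $\hat F_t$ and $v_c$ computed with this sketch in place of each $x$. A cut of a task $k\le t$ is *live at time $t$* if some $\bar\theta$ in the sketch space satisfies
$$\|\bar\theta\|\le R_0,\qquad\bar F_t(\bar\theta)\le\xi,\qquad\langle\bar v_c,\bar\theta\rangle-b_c\ge-\xi.\tag{2}$$
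Since $\bar F_t$ is nondecreasing in $t$, a cut that ceases to be live never becomes live again.

The other sketches estimate projections. Let $Q_A$ be the orthogonal projector onto a subspace $A$, and let $O$ be a matrix whose columns are an orthonormal basis of $A$. We estimate $Q_Ax$ by $O(\Pi_jO)^\top\Pi_jx$. By linearity this gives an estimate $\tilde v_c\in A$ of $Q_Av_c$.

**Blocks.** Past tasks are partitioned into at most $H$ blocks. A block $I$ of level $j$ contains $2^j$ consecutive tasks. It stores a subspace $V_I$ of dimension at most $m$ and an error bound $e_I$. These are produced by $\mathrm{Reduce}(I,A,e)$:

1. For the currently live cuts of tasks in $I$, estimate $Q_Av_c$ by $\tilde v_c$ using $\Pi_j$. At level zero the examples are still available, and we take $\tilde v_c=v_c$.
2. Choose $V'\subseteq A$ of dimension at most $m$ minimizing $\rho=\sup_c\operatorname{dist}(\tilde v_c,V')$.
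3. Store an element $V_I$ of a fixed finite net of subspaces with $\|Q_{V_I}-Q_{V'}\|_{\rm op}\le\delta$.
4. Store $e_I=\sqrt{e^2+(\rho+\delta)^2}+\delta$, rounded up to a multiple of $\delta$.

**Learning.** When task $t+1$ arrives, set $E=\delta+\max_Ie_I$. For each live cut in a block $I$ of level $j$, estimate $Q_{V_I}v_c$ by $\tilde v_c$ using $\Pi_{j+1}$. Output a solution of
$$\min_{\theta\in B(R_0)}\hat L_{t+1}(\theta)\quad\text{s.t.}\quad\langle\tilde v_c,\theta\rangle\le b_c+E\ \text{ for all live cuts }c,\tag{3}$$
or output $0$ if (3) is infeasible. For the first task there are no cuts.

**Algorithm 1: Dual Width Continual Learning**

```
Input: horizon T, radius R, subspace budget m, precision δ
Draw the seeds of Π_0, ..., Π_H
for each arriving task t:
    draw N examples and output a solution of (3)         // Learn
    store their labels and sketches, and the tolerance   // Record shape
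    add block {t} using Reduce({t}, ℝ^d, 0)              // Record orientation
    while two blocks I, J have the same level:           // Reallocate
        replace them by I ∪ J using Reduce(I ∪ J, V_I + V_J, max(e_I, e_J))
```

> **Theorem 2.** Let Assumptions 1 and 2 hold, with $0\le m\le d$ and $\delta\in(0,1/2]$. At radius $R$, Algorithm 1 has error at most
> $$\frac{16\sqrt H\,w_m(R)+120H\delta}{\sigma^2}.$$
> The number of bits it keeps between tasks is at most
> $$H\,dm\log(5/\delta)+T\,(m\delta^{-6}+\delta^{-12})\,\mathrm{polylog}(dT/\delta).$$
> For every fixed rotation, the error bound holds for all outputs of a run simultaneously with probability at least $3/4$.

The first memory term pays for the subspaces and depends on $T$ only through a logarithm. The second pays for the sketches and depends on $d$ only through logarithms.

### 3.3 One Learner Competes With All Others

> **Theorem 3.** There is a constant $C$, depending only on the number of labels, with the following property. Let Assumptions 1 and 2 hold, let $\eta,\beta\in(0,1/2]$, and suppose
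> $$d\ge T\big(\log(2d)/\eta\big)^C.\tag{4}$$
> Then there is a set $\mathcal E\subseteq[1/2,1]$ of Lebesgue measure at most $\beta\log(2T/\eta^2)$, which may depend on the sequence, $\eta$ and $\beta$, such that the following holds.
>
> Suppose that some learner with $S$ bits has error $\eta$ at radius $R$ on the sequence. Run Algorithm 1 with $m=\min\{d,\lfloor128S/d\rfloor+1\}$ and $\delta=\eta/H$. It uses at most $C(S+d)H\log(5H/\eta)$ bits and has error at most
> $$\frac{C\sqrt H}{\beta\kappa\sigma^2}\,\eta$$
> in each of these cases:
>
> (a) it is run at radius $R-\beta$, and $R-\beta\ge1/2$;
>
> (b) it is run at the same radius $R$, and $R\notin\mathcal E$.

The competing learner may be designed for this particular sequence, while Algorithm 1 receives only $T$, the radius, a budget and a precision.

For example, take $\beta=1/(200\log(2T/\eta^2))$. Then $\mathcal E$ occupies at most 1% of $[1/2,1]$. At every other radius the two learners solve the same problem. For fixed $\kappa$ and $\sigma$, Algorithm 1 then loses a factor $O(\log^{3/2}(T/\eta))$ in accuracy.

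This answers the questions of Section 1, up to the stated factors. The relevant property of a sequence is its dual width. The bulk of the memory should hold a basis that approximates the active gradients. The gradient of a cut no longer needs to be covered once no feasible model makes that cut nearly tight.

## 4 Worst-Case and Structured Sequences

### 4.1 Tight Worst-Case Rates

**Proposition 1.** For $m\ge1$, every sequence satisfies $w_m(1)\le\sqrt{T/m}$. For the logistic loss, every sequence satisfies $w_m(1)=O(T/m)$. Conversely, for $T\le m\le d/4$ there are sequences with $\sigma=1/10$ such that $w_m(1/2)=\Omega(\sqrt{T/m})$ for the absolute loss with labels $\{0,1\}$, and $w_m(1/2)=\Omega(T/m)$ for the logistic loss.

**Corollary 1.** Let $R=1$, let $\eta$ be below a small absolute constant, and assume (4). Over sequences satisfying Assumption 2 with $\sigma=1/10$, the worst-case memory needed for error $\eta$ is $\tilde\Theta(Td/\eta^2)$ bits for the absolute loss and $\tilde\Theta(Td/\eta)$ bits for the logistic loss.

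A buffer of $\tilde O(\eta^{-2})$ uniformly sampled examples per task is therefore worst-case optimal for the absolute loss, up to logarithms. For the logistic loss, Algorithm 1 is smaller than that buffer by a factor of about $1/\eta$.

### 4.2 Observed Multipliers Do Not Determine the Memory

In the absolute-loss sequence of Proposition 1, one unit vector has zero loss on every task. At $R=1$, every problem along that sequence therefore has $\boldsymbol\lambda=0$. Being ready for the next task nevertheless costs $\Omega(Td/\eta^2)$ bits.

Raising all tolerances to $2$ leaves the multipliers at zero and makes the dual width zero. The multipliers of the problems solved so far cannot distinguish these two cases.

### 4.3 Releasing Directions Saves a Polynomial Factor

With the absolute loss, the single example $(-a,1)$ with tolerance $1+b$ imposes $\langle a,\theta\rangle\le b$ on $B(1)$. Take orthonormal vectors $a_j,z_{j,i}$ for $i,j\le n$. Round $j$ presents the $n$ constraints $\langle(a_j+z_{j,i})/\sqrt2,\theta\rangle\le0.8$, followed by $\langle a_j,\theta\rangle\le0.1$. Here $T=n(n+1)$, and $\theta^\circ=0$ has margin $0.1$.

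Since $1.1/\sqrt2<0.8$, the last constraint of a round makes the other $n$ inactive on the feasible set. Hence $w_{2n}(1)=0$, and a budget $m=O(\sqrt T)$ suffices.

However, each of these $n^2$ constraints is active at a feasible point when it arrives, namely $0.8$ times its normal. The Gram matrix of their normals has all eigenvalues at least $1/2$. Any single subspace of dimension at most $n^2/2$ is thus at distance at least $1/2$ from one of them. A method that covers every active gradient to within less than $1/2$ and never releases a direction must store $\Omega(T)$ of them.

## 5 Conclusion

For high-dimensional linear predictors with convex Lipschitz losses and strictly feasible tolerances, the memory needed to avoid forgetting is governed, sequence by sequence, by the width of the constraint gradients that future tasks can activate. One learner nearly matches every competitor in the sense of Theorem 3.

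The result has several limitations. Algorithm 1 optimizes over continua of cuts and subspaces, and its running time is not controlled. The powers of $1/\delta$ in the sketching cost are large, so condition (4) is far from practical scales. The lower bound concerns learners that output a linear predictor in the prescribed ball. We do not know whether the logarithmic factors or the exceptional set $\mathcal E$ can be removed, or whether a similar characterization holds when the features are trained.

## References

- P. Afshani, J. Barbay and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 2017.
- R. Aljundi, M. Lin, B. Goujaud and Y. Bengio. Gradient based sample selection for online continual learning. *NeurIPS*, 2019.
- M.-F. Balcan, A. Blum and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
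- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- J. Bentley and J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- X. Cao, W. Liu and S. Vempala. Provable lifelong learning of representations. *AISTATS*, 2022.
- X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- J. Elenter, N. NaderiAlizadeh, T. Javidi and A. Ribeiro. Primal dual continual learning: balancing stability and plasticity through adaptive memory allocation. arXiv:2310.00154, 2023.
- M. Farajtabar, N. Azizan, A. Mott and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.
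- J. Knoblauch and T. Diethe. Optimal continual learning, revisited. arXiv:2612.28835, 2026.
- H. Li, J. Wu and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.
- G. Saha, I. Garg and K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.
- D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.

## A Appendix

### A.1 Related Work

We take problem $(P_{t+1})$, and the idea of managing memory through task-level and sample-level dual variables, from Elenter et al. (2023). Aljundi et al. (2019) had earlier viewed buffer selection as approximation of a feasible region.

Chen et al. (2022) construct hypothesis classes for which even improper learners need memory linear in the number of tasks. Knoblauch and Diethe (2026) prove bit lower bounds for expressive discrete task families and stress that the structure of the feasible sets determines the memory. The closest lower bounds to ours are those of Xu (2026), for protective low-rank updates in least squares. They include a term of order $d/\eta$ for one task in high dimension, and a regime in which $T$ tasks cost $\Theta(Td)$ bits. Xu also uses random orthonormal frames and adds the information cost of separate queries through the chain rule. Random subspaces appear earlier in the streaming lower bounds of Dagan et al. (2019).

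Those bounds use specially constructed hard instances. The new step in Theorem 1 is to extract hard queries from the optimality conditions of an arbitrary sequence. Comparing algorithms over the symmetry class of one input follows Afshani et al. (2017), who use permutations where we use rotations.

Storing a gradient subspace is the basis of orthogonal gradient descent (Farajtabar et al., 2020) and gradient projection memory (Saha et al., 2021). Balcan et al. (2015) and Cao et al. (2022) maintain shared subspaces to reduce the sample complexity of lifelong learning. Li et al. (2025) obtain instance-dependent trade-offs within the class of quadratic regularizers, for two regression tasks. Woodruff and Yasuda (2022) give streaming approximations of high-dimensional convex bodies with dimension-dependent distortion. To our knowledge, no earlier continual learner is known to compete with all bounded-memory learners sequence by sequence. Our block structure is the merge-and-reduce scheme of Bentley and Saxe (1980), and our sketches are standard.

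### A.2 Standard Facts and a Convexity Lemma

**Fact 1** (Ball, 1997, Lemma 2.2). If $\nu$ is uniform on the unit sphere of $\mathbb R^D$, $e$ is a unit vector and $0\le s<1$, then $\Pr(\langle\nu,e\rangle\ge s)\le\exp(-Ds^2/2)$.

**Fact 2** (the Rademacher bound for linear classes; Bartlett and Mendelson, 2002). Under Assumption 1, $O(\xi^{-2}\log(2/p))$ independent examples give $\sup_{B(1)}|\hat L_k-L_k|\le\xi/2$ with probability at least $1-p$.

**Fact 3** (Clarkson and Woodruff, 2009, Theorem 2.2). Let $\Pi$ have a suitable number $s=O(\gamma^{-2}\log(2/p))$ of rows, with $O(\log(2/p))$-wise independent uniform entries $\pm s^{-1/2}$. For fixed matrices $X,Y$, with probability at least $1-p$,
$$\|X^\top\Pi^\top\Pi Y-X^\top Y\|_F\le\gamma\|X\|_F\|Y\|_F.$$

**Lemma 1.** Let $G$ be convex and 1-Lipschitz. Let $a,\theta\in B(1)$ satisfy $G(a)\le-s<0<G(\theta)$. There is a point $\pi$ on the segment $[a,\theta]$ with $G(\pi)=0$, and every $u\in\partial G(\pi)$ satisfies
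$$G(\theta)\le\frac2s\langle u,\theta-\pi\rangle.$$

**Proof.** Continuity gives $\pi$. The subgradient inequality at $a$ gives $\langle u,\pi-a\rangle\ge s$. Since $\theta-\pi$ is a positive multiple of $\pi-a$,
$$\langle u,\theta-\pi\rangle\ge s\frac{\|\theta-\pi\|}{\|\pi-a\|}\ge\frac s2\|\theta-\pi\|\ge\frac s2G(\theta).\qquad\square$$

### A.3 Proof of Theorem 1

Put $\zeta=\sqrt{2T/d}$ and $\Lambda=3\eta/\kappa+4\zeta/\sigma$. Suppose the conclusion fails. Then $w_m(R-\beta)>64\Lambda/\beta$. Fix a time $t$ attaining the maximum in Definition 2. We show that the number $S$ of bits is at least $(m+1)d/16$.

**Step 1: constructing next tasks.** Let $J=\lfloor m/2\rfloor+1$ and $V_0=\{0\}$. For $j=1,\dots,J$, suppose that $V_{j-1}$ has dimension at most $2(j-1)\le m$.

By the definition of the width, there are $\theta_j\in B(R-\beta)$ with $F_t(\theta_j)\le0$, a task $k\le t$ with $L_k(\theta_j)=\epsilon_k$, and $v_j\in\partial L_k(\theta_j)$ such that
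$$q_j:=\operatorname{dist}(v_j,V_{j-1})>64\Lambda/\beta.$$
We have $q_j\le\|v_j\|\le1$, and
$$\langle v_j,\theta-\theta_j\rangle\le F_t(\theta)\qquad\text{for all }\theta.\tag{5}$$

The orthogonal complement of $V_{j-1}+\operatorname{span}(\theta_j,v_j)$ has dimension at least $d-m-2\ge d/2$. The matrix $\sum_{k\le t}\mathbb E_{\mathfrak D_k}[xx^\top]$ has trace at most $T$. The complement therefore contains a unit vector $e$ with $\mathbb E_{\mathfrak D_k}\langle e,x\rangle^2\le\zeta^2$ for all $k\le t$. Define
$$z_j=\sqrt{R^2-\|\theta_j\|^2}\;e,\qquad\theta_j^\star=\theta_j+z_j,\qquad u_j=v_j+q_j\theta_j^\star.$$
Then
$$\|\theta^\star_j\|=R,\qquad\|u_j\|\le2,\qquad\|z_j\|^2\ge\beta(2R-\beta)\ge\beta/2.$$
Also $F_t(\theta_j^\star)\le\zeta$, because the loss is 1-Lipschitz.

The $j$th *probe* is the task consisting of the single example $(u_j/2,y_0)$. Set
$$W_j=V_{j-1}+\operatorname{span}(u_j),\qquad V_j=V_{j-1}+\operatorname{span}(v_j,\theta_j^\star),\qquad r_j=\operatorname{dist}(\theta_j^\star,W_j).$$
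Thus $V_{j-1}\subseteq W_j\subseteq V_j$ and $\dim V_j\le2j$. None of these objects depends on the learner or on $U$.

To bound $r_j$, let $a$ and $b$ be the projections of $\theta_j^\star$ and $v_j$ onto $V_{j-1}^\perp$. We have $\|b\|=q_j$, $e\perp b$ and $\langle a,e\rangle=\|z_j\|$. The parallelogram spanned by $a$ and $b$ therefore has area at least $q_j\|z_j\|$. The one spanned by $a$ and $b+q_ja$ has the same area, which equals $r_j\|b+q_ja\|\le2q_jr_j$. Hence
$$r_j^2\ge\|z_j\|^2/4\ge\beta/8.\tag{6}$$

**Step 2: a correct answer locates $\theta_j^\star$.** Let $\hat\theta$ satisfy the three conditions of Definition 1 for probe $j$.

Move $\theta_j^\star$ a fraction $\zeta/(\zeta+\sigma)$ of the way to $\theta^\circ$. By convexity this gives a point $\theta'\in B(R)$ with $F_t(\theta')\le0$, and $\|\theta'-\theta_j^\star\|\le2\zeta/\sigma$. The probe loss at $\hat\theta$ exceeds that at $\theta'$ by at most $\eta$. Assumption 1 then gives
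$$\langle u_j,\hat\theta\rangle\ge\langle u_j,\theta'\rangle-\frac{2\eta}\kappa\ge\langle u_j,\theta_j^\star\rangle-\frac{2\eta}\kappa-\frac{4\zeta}\sigma.$$

In the other direction, (5) and $z_j\perp v_j$ give $\langle v_j,\hat\theta-\theta^\star_j\rangle\le\eta$. Since $\|\hat\theta\|\le\|\theta_j^\star\|$, we also have $\langle\theta_j^\star,\hat\theta-\theta_j^\star\rangle\le-\frac12\|\hat\theta-\theta_j^\star\|^2$. Thus
$$\langle u_j,\hat\theta-\theta_j^\star\rangle\le\eta-\frac{q_j}2\|\hat\theta-\theta_j^\star\|^2.$$
Combining the last two displays and using (6),
$$\|\hat\theta-\theta_j^\star\|^2\le\frac{2\Lambda}{q_j}<\frac\beta{32}\le\frac{r_j^2}4.\tag{7}$$

**Step 3: each probe costs $d/8$ bits.** Let $M$ be the state after task $t$, together with any persistent random string independent of $U$. The mutual information satisfies $I(M;U)\le S$. Let $X_j$ and $Y_j$ be the restrictions of $U$ to $V_j$ and $W_j$.

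The learner's output $p_j$ on probe $j$ is generated from $M$, $Uu_j$ and fresh randomness, and $Y_j$ determines $Uu_j$. By (7), the event
$$\mathcal A_j=\{\|p_j-U\theta_j^\star\|\le r_j/2\}$$
has probability at least $1/2$.

Consider a reference experiment in which $M$ is instead drawn from its conditional law given $Y_j$, conditionally independently of $X_j$. The output is generated by the same rule. The relative entropy of the true law of $(X_j,M,p_j)$ with respect to this reference law is $I(M;X_j\mid Y_j)$.

Given $Y_j$, we have $U\theta_j^\star=UQ_{W_j}\theta_j^\star+r_j\nu$. Here $\nu$ is uniform on the unit sphere of $(UW_j)^\perp$, whose dimension $D$ is at least $d-m-1$. In the reference experiment, $\nu$ and $p_j$ are conditionally independent.

Let $p'$ be the projection of $p_j/r_j$ onto $(UW_j)^\perp$. The event $\mathcal A_j$ implies $\|\nu-p'\|\le1/2$. This forces $p'\ne0$ and
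$$\langle\nu,p'\rangle\ge\tfrac12\big(\tfrac34+\|p'\|^2\big)\ge\tfrac{\sqrt3}2\|p'\|.$$
By Fact 1, the reference probability of $\mathcal A_j$ is at most $\exp(-3D/8)\le2^{-D/2}$.

Data processing, applied to the indicator of $\mathcal A_j$, now gives
$$I(M;X_j\mid Y_j)\ge\frac12\cdot\frac D2-1\ge\frac{3d}{16}-\frac54\ge\frac d8.$$
Finally, $X_j$ determines $Y_j$, which determines $X_{j-1}$. The chain rule yields
$$S\ge\sum_{j=1}^JI(M;X_j\mid X_{j-1})\ge\sum_{j=1}^JI(M;X_j\mid Y_j)\ge\frac{Jd}8\ge\frac{(m+1)d}{16}.\qquad\square$$

### A.4 Accuracy and Size of the Sketches

Give $\Pi_0$ a total of $O(\xi^{-4}\log(2TN))$ rows. Give each of $\Pi_1,\dots,\Pi_H$ a total of $O((m+1)\delta^{-2}\log(2TN))$ rows. Draw the matrices independently, as in Fact 3. Let $\bar x$ denote the rounded value of $\Pi_0x$.

**Lemma 2.** With suitable constants, the following hold together with probability at least $3/4$ on any fixed run of at most $T+1$ tasks.

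- (E1) On $B(1)$, $|\hat L_k-L_k|\le\xi$ and $|\hat F_t-F_t|\le\xi$ for all $k$ and $t$.
- (E2) $|\langle\bar x,\bar x'\rangle-\langle x,x'\rangle|\le\xi^2$ for all stored examples $x,x'$, including $x=x'$.
- (E3) Every estimate $\tilde v_c$ of a projection $Q_Av_c$ made by the algorithm has error at most $\delta$.

**Proof.** Facts 2 and 3 with union bounds give (E1) and (E2), each with failure probability at most $1/12$.

For (E3), note that liveness depends only on the examples, the tolerances and $\Pi_0$. By induction, every subspace of level $j$ is determined by the examples, the tolerances and $\Pi_0,\dots,\Pi_j$. The matrix $\Pi_{j+1}$ is used only with a subspace $A$ of level $j$ or with a sum of two such subspaces. It is therefore independent of $A$ and of the examples.

Apply Fact 3 to an orthonormal basis $O$ of $A$ and an example $x$. We have $\|O\|_F\le\sqrt{2m}$, and at most $2HTN$ pairs $(A,x)$ occur. With probability at least $11/12$, all the estimates of $Q_Ax$ have error at most $\delta/2$ before rounding. Since $|\alpha_i|\le1$, the same bound holds for all cuts simultaneously.

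Finally, $\|\Pi_j\|_{\rm op}\le\sqrt d$. Storing $O(\log(dT/\delta))$ bits per sketch coordinate therefore keeps the rounding errors below $\xi^2/2$ in (E2) and below $\delta/2$ in (E3). $\square$

We assume (E1)–(E3) for the rest of the analysis of Algorithm 1.

### A.5 Live Cuts Have Small Width

**Lemma 3.** For each $\theta\in B(R_0)$ there is $\bar\theta$ in the sketch space with $\|\bar\theta\|\le R_0$ and $|\langle\theta,x\rangle-\langle\bar\theta,\bar x\rangle|\le\xi$ for all stored examples $x$. The same holds with the two spaces exchanged.

**Proof.** List the examples as $x_1,\dots,x_n$. The compact convex set $Z=\{(\langle\theta,x_i\rangle)_i:\|\theta\|\le R_0\}$ has support function $a\mapsto R_0\|\sum_ia_ix_i\|$. Define $\bar Z$ in the same way from the sketches.

By (E2), the squared norms of $\sum_ia_ix_i$ and $\sum_ia_i\bar x_i$ differ by at most $\xi^2\|a\|_1^2$. The two support functions thus differ by at most $\xi\|a\|_1$. It follows that $Z\subseteq\bar Z+[-\xi,\xi]^n$ and $\bar Z\subseteq Z+[-\xi,\xi]^n$. $\square$

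For such a matched pair, $\hat F_t(\theta)$ and $\bar F_t(\bar\theta)$ differ by at most $\xi$. So do $\langle v_c,\theta\rangle$ and $\langle\bar v_c,\bar\theta\rangle$ for every cut. Put
$$w=w_m(R),\qquad w'=(2w+9\delta)/\sigma.$$

**Lemma 4.** At every time $t\le T$, the cuts of tasks $1,\dots,t$ satisfy the following.

(i) If $\theta\in B(R_0)$, $\hat F_t(\theta)\le0$ and $\langle v_c,\theta\rangle=b_c$, then $c$ is live.

(ii) Some subspace $V$ of dimension at most $m$ has $\operatorname{dist}(v_c,V)\le w'$ for all live cuts $c$.

**Proof.** Part (i) follows from Lemma 3 and (2).

For (ii), choose $V$ of dimension at most $m$ within distance $w$ of every element of $\mathcal G_t(R)$. Let $c$ be live, with $q=\operatorname{dist}(v_c,V)>0$. By (2), Lemma 3 and (E1), some $\theta\in B(R_0)$ satisfies
$$F_t(\theta)\le3\xi,\qquad\langle v_c,\theta\rangle-b_c\ge-2\xi.$$
Let $n=Q_{V^\perp}v_c/q$ and $\theta'=\theta+\delta n\in B(R)$. By (1) and (E1),
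$$\delta q=\langle v_c,\theta'-\theta\rangle\le\hat F_t(\theta')+2\xi\le F_t(\theta')+3\xi.\tag{8}$$

Suppose $F_t(\theta')>0$. Apply Lemma 1 to $F_t$ on $[\theta^\circ,\theta']$, obtaining $\pi\in B(R)$ with $F_t(\pi)=0$. Choose a task $k$ whose constraint is active at $\pi$, and $u\in\partial L_k(\pi)$. Then $u\in\partial F_t(\pi)$ and $u\in\mathcal G_t(R)$, so $\langle u,n\rangle\le w$. Therefore
$$F_t(\theta')\le\frac2\sigma\big(\langle u,\theta-\pi\rangle+\delta\langle u,n\rangle\big)\le\frac2\sigma(3\xi+\delta w).$$
The final bound also holds when $F_t(\theta')\le0$. Substituting it into (8), with $\xi=\delta^2$ and $\sigma\le1$, gives $q\le w'$. $\square$

**Lemma 5.** Let $I$ be a block of level $j$. Every cut of a task in $I$ that is live when $I$ is formed, or at any later time, satisfies
$$\operatorname{dist}(v_c,V_I)\le e_I.$$
Moreover, $e_I\le\sqrt{j+1}\,(w'+2\delta)+2(j+1)\delta$.

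**Proof.** A cut that is live at some time was live at all earlier times since its task arrived. It suffices to consider the call $\mathrm{Reduce}(I,A,e)$ that forms $I$, and we argue by induction on $j$.

Each live cut in $I$ has $\operatorname{dist}(v_c,A)\le e$. At level zero this holds because $A=\mathbb R^d$. At higher levels, $A$ contains the subspace of the child block containing the cut.

Take $V$ from Lemma 4(ii). The subspace $Q_AV$ is admissible in step 2 of Reduce, and $\operatorname{dist}(Q_Av_c,Q_AV)\le\operatorname{dist}(v_c,V)\le w'$. By (E3), $\rho\le w'+\delta$.

Since $V'\subseteq A$, the Pythagorean theorem and (E3) give
$$\operatorname{dist}(v_c,V')^2=\operatorname{dist}(v_c,A)^2+\operatorname{dist}(Q_Av_c,V')^2\le e^2+(\rho+\delta)^2.$$
Replacing $V'$ by $V_I$ adds at most $\delta$ to the distance. This proves the first claim.

We also have $e_I\le\sqrt{e^2+(w'+2\delta)^2}+2\delta$. By induction, $e\le\sqrt j\,(w'+2\delta)+2j\delta$. The triangle inequality in $\mathbb R^2$ gives the second claim. $\square$

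### A.6 Proof of Theorem 2

The assumptions and the width are invariant under rotation, so we take $U$ to be the identity. Every point of $B(R)$ has error at most $2$. The stated bound is therefore trivial when $\delta>\sigma/4$, and we assume $\delta\le\sigma/4$. By Lemma 5 and (E3), each live cut in (3) satisfies
$$\|\tilde v_c-v_c\|\le E\le\sqrt H(w'+2\delta)+(2H+1)\delta\le\frac{2\sqrt H\,w+14H\delta}\sigma.\tag{9}$$

**Plasticity.** Let $\theta^\star$ solve $(P_{t+1})$. With $s=2\delta/\sigma$, set
$$\theta_1=\frac{R_0}R\big((1-s)\theta^\star+s\theta^\circ\big).$$
Multiplication by $R_0/R$ moves a point of $B(R)$ by at most $\delta$. Hence $\hat F_t(\theta_1)\le-s\sigma+\delta+\xi\le0$. By (1) and (9), $\theta_1$ is feasible for (3).

Moreover, $\|\theta_1-\theta^\star\|\le2s+\delta\le5\delta/\sigma$. The output $\hat\theta$ therefore satisfies
$$L_{t+1}(\hat\theta)\le L_{t+1}(\theta_1)+2\xi\le P_{t+1}+7\delta/\sigma.$$

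**Stability.** The point $a=(R_0/R)\theta^\circ$ has $\hat F_t(a)\le-\sigma+\delta+\xi\le-\sigma/2$. Suppose $\hat F_t(\hat\theta)>0$. Apply Lemma 1 to $\hat F_t$ on $[a,\hat\theta]$, obtaining $\pi\in B(R_0)$ with $\hat F_t(\pi)=0$.

Let $c$ attain the maximum in (1) at $\pi$. Then $v_c\in\partial\hat F_t(\pi)$ and $\langle v_c,\pi\rangle=b_c$. By Lemma 4(i), $c$ is live, so it appears in (3). Lemma 1 and (9) give
$$\hat F_t(\hat\theta)\le\frac4\sigma\big(\langle v_c,\hat\theta\rangle-b_c\big)\le\frac{8E}\sigma.$$
In all cases,
$$F_t(\hat\theta)\le\frac{8E}\sigma+\xi\le\frac{16\sqrt H\,w+120H\delta}{\sigma^2}.$$

**Memory.** For each $i\le m$, take a maximal $(\delta/2)$-separated set, in operator norm, of $d\times i$ matrices with orthonormal columns. A volume comparison bounds its size by $(1+4/\delta)^{di}\le(5/\delta)^{dm}$. Two such matrices at distance at most $\delta/2$ have projectors at distance at most $\delta$. Their column spaces thus form the required net.

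Each of the at most $H$ blocks costs $dm\log(5/\delta)+O(\log(dT/\delta))$ bits. There are at most $TN=O(T\delta^{-4}\log2T)$ sketched examples, each costing $(\delta^{-8}+m\delta^{-2})\,\mathrm{polylog}(dT/\delta)$ bits. The tolerances take $O(T\log(1/\delta))$ bits. By limited independence, the seeds take $\mathrm{polylog}(dT/\delta)$ bits. Summing gives the stated bound. $\square$

### A.7 Proof of Proposition 1

**Upper bounds.** Let $i=\lfloor m/T\rfloor$, and assume $m<d$, since otherwise the width is zero. Let $V$ be spanned by the top $i$ eigenvectors of each matrix $\mathbb E_{\mathfrak D_k}[xx^\top]$. Each of these matrices has trace at most one. For $v\in\partial L_k(\theta)$ and a unit vector $n\perp V$,
$$\langle v,n\rangle\le L_k(\theta+n)-L_k(\theta)\le\mathbb E_{\mathfrak D_k}|\langle n,x\rangle|\le(i+1)^{-1/2}\le\sqrt{T/m}.$$

For the logistic loss, $\ell'(z,y)=-y/(1+e^{yz})$ is analytic on $|z|<\pi$. Its Taylor coefficients therefore satisfy $|a_j(y)|\le C_02^{-j}$ for an absolute constant $C_0$. Define
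$$\Phi(x,y)=\bigoplus_{j\ge0}2^{j/2}a_j(y)\,x^{\otimes j},\qquad\Psi(\theta)=\bigoplus_{j\ge0}2^{-j/2}\theta^{\otimes j}.$$
On the unit balls, $\|\Phi\|\le\sqrt2C_0$ and $\|\Psi\|\le\sqrt2$.

We have $\nabla L_k(\theta)=M_k\Psi(\theta)$, where $M_k=\mathbb E_{\mathfrak D_k}[x\,\Phi(x,y)^\top]$ has nuclear norm at most $\sqrt2C_0$. Its $(i+1)$st singular value is thus at most $\sqrt2C_0/(i+1)$. Keeping the top $i$ left singular vectors of each $M_k$ gives $w_m(1)\le2C_0T/m$.

**Lower bounds.** Let $n=\lceil2m/T\rceil\le3m/T$. Choose orthonormal vectors $e_0$ and $e_{k,i}$ for $k\le T$ and $i\le n$. This is possible because $Tn+1\le3m+1\le d$. Every subspace $V$ of dimension at most $m$ satisfies
$$\sum_{k,i}\operatorname{dist}(e_{k,i},V)^2\ge Tn-m\ge Tn/2.\tag{10}$$

For the absolute loss, task $k$ puts mass $1/2$ on $(e_0,1)$ and mass $1/(2n)$ on each $(e_{k,i},0)$. Set $\epsilon_k=1/2$. The point $e_0/2$ has margin $1/4$, and $e_0$ has zero loss on every task. At $\theta=0$ all constraints are active, and the subgradients of $L_k$ include
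$$-\frac{e_0}2+\frac1{2n}\sum_i\alpha_ie_{k,i},\qquad\alpha\in\{\pm1\}^n.$$
Average their squared distances from $V$ over $k$ and $\alpha$. The cross terms vanish, and (10) gives $w_m(1/2)^2\ge1/(8n)$.

For the logistic loss, task $k$ puts mass $1/2$ on $(e_0,1)$ and mass $1/(4n)$ on each $(e_{k,i},\pm1)$. Set $\epsilon_k=L_k(e_{k,1}/2)$, which is at least $L_k(0)$. The point $e_0/2$ has margin at least $\frac12\big(\ln2-\ln(1+e^{-1/2})\big)>1/10$.

Each point $\pm e_{k,i}/2$ is feasible and makes constraint $k$ active, with gradient
$$-\frac{e_0}4\pm\frac{\tanh(1/4)}{4n}e_{k,i}.$$
Averaging squared distances over $k$, $i$ and the sign, (10) gives $w_m(1/2)\ge\tanh(1/4)/(4\sqrt2\,n)$. $\square$

### A.8 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** For $C$ large enough, (4) implies $d\ge20$ and $\sqrt{T/d}\le\eta^2$. It also bounds the sketching term of Theorem 2 by $(m+1)d$ when $\delta=\eta/H$. Since $md\le128S+d$, the memory bound follows.

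If $\eta>\sigma$, the claimed error exceeds $2$ and there is nothing more to prove. Otherwise the right-hand side of Theorem 1 is at most
$$\omega:=\frac{576\,\eta}{\beta\kappa}.$$
For $r\in[0,1]$, let $\mu(r)=\min\{i\ge0:w_i(r)\le\omega\}$. This function is nondecreasing and at most $d$. We claim that
$$\mu(R-\beta)\le64S/d.\tag{11}$$
If $\lfloor16S/d\rfloor\le d/4$, this follows from Theorem 1 applied with subspace dimension $\lfloor16S/d\rfloor$. Otherwise $d<64S/d$, and (11) is immediate.

By (11), $w_m(R-\beta)\le\omega$. Theorem 2 at radius $R-\beta$ gives error at most $(16\sqrt H\,\omega+120\eta)/\sigma^2$. This proves (a).

For (b), put $\varphi(r)=\log(\mu(r)+1)$ and define
$$\mathcal E=\{R\in[1/2,1]:\varphi(R)-\varphi(R-\beta)>1\}.$$
Proposition 1 gives $\mu(1)\le\lceil T/\eta^2\rceil$, so $0\le\varphi\le\log(2T/\eta^2)$. Since $\varphi$ is nondecreasing,
$$|\mathcal E|\le\int_{1/2}^1\big(\varphi(R)-\varphi(R-\beta)\big)\,dR\le\beta\varphi(1)\le\beta\log(2T/\eta^2).$$
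For $R\notin\mathcal E$, (11) gives $\mu(R)\le2\mu(R-\beta)+1\le\lfloor128S/d\rfloor+1$. Hence $\mu(R)\le m$ and $w_m(R)\le\omega$. Theorem 2 at radius $R$ proves (b). $\square$

**Proof of Corollary 1.** For the upper bounds, apply Theorem 2 and Proposition 1 with $\delta=\Theta(\eta/H)$. Take $m=\Theta(HT/\eta^2)$ for the absolute loss and $m=\Theta(\sqrt H\,T/\eta)$ for the logistic loss. With $C$ large enough, (4) ensures $m\le d$ and absorbs the sketching term.

For the lower bounds, apply Theorem 1 with $R=1$ and $\beta=1/2$. Under (4), its right-hand side is at most $C_1\eta$ for an absolute constant $C_1$. Take $m=\lfloor cT/\eta^2\rfloor$ for the absolute loss and $m=\lfloor cT/\eta\rfloor$ for the logistic loss. For a small enough constant $c$, and then small enough $\eta$, we have $T\le m\le d/4$, and the sequences of Proposition 1 satisfy $w_m(1/2)>C_1\eta$. Every learner with error $\eta$ on them therefore needs at least $(m+1)d/16$ bits. $\square$
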